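# UNIVERSAL PREDICTION UNDER BOUNDED LOSS ON FINITE ALPHABETS: THE SHARP GAP BETWEEN INDIVIDUAL SEQUENCES AND MEMORYLESS SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lower bounds on the regret for individual sequences are commonly proved by averaging over memoryless sources. We determine how much this method can lose, for an arbitrary bounded loss on an alphabet of $m$ letters and an arbitrary class of fixed competing decisions. If the min-max regret over memoryless sources is $O(n^\alpha)$, then over individual sequences it is $O(n^\alpha(m\ln n)^{1-\alpha})$. For every $0<\alpha<1/2$ and $m\ge4$, a single loss function attains both orders. Thus memoryless sources always give the correct exponent, but can miss the order of growth even on four letters. When all decisions compete, losses lie in $[0,1]$ and the memoryless regret is at least $\ln n$, the largest ratio of the two regrets is $\Theta(m\ln n/\ln\ln n)$ for $m\ge4$ and large $n$. In multichannel squared error regression with $J$ regions and shared weights, the ratio can approach $J/2$.

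***Index Terms***— Universal prediction, individual sequences, memoryless sources, regression, minimax methods

## 1. INTRODUCTION

Let $z^n=z[1],\dots,z[n]$ be an individual sequence over an alphabet $\mathcal Z$ of $m$ letters. Before $z[t]$ is revealed, a sequential algorithm $q$ selects a decision $a_t$ based on $z^{t-1}$. We identify a decision with its vector of losses $a\in[0,1]^{\mathcal Z}$. The set $\mathcal A$ of decisions is compact and convex; convexity can always be arranged by randomizing. The regret with respect to a nonempty compact class $\mathcal F\subseteq\mathcal A$ is

$$\mathrm{Reg}(q,z^n)=\sum_{t=1}^n a_t(z[t])-\min_{f\in\mathcal F}\sum_{t=1}^n f(z[t]).$$

Regression is the case in which $z[t]$ consists of a quantized observation vector and outcome, and a decision is a rule for estimating the outcome from the observation. We compare

$$R_n=\min_q\max_{z^n}\mathrm{Reg}(q,z^n)\qquad\text{and}\qquad B_n=\min_q\max_P \mathrm E_P[\mathrm{Reg}(q,z^n)],\tag{1}$$

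where under $\mathrm E_P$ the letters are i.i.d. with law $P$. By the minimax theorem, $B_n$ is the best lower bound on $R_n$ obtainable by drawing $P$ from a prior and then $z^n$ from $P$.

Zeitler, Singer and Kozat [1], following Vovk [2], used this method region by region, with Beta priors, to bound the regret of piecewise linear regression. Their argument relies on the squared loss and on the regions being decoupled. We ask how accurate the method is without either property. Theorems 1 and 2 bound $R_n$ in terms of the memoryless regret. Theorem 3 shows that the resulting rates are attained, and Theorem 4 returns to the squared loss.

The relation between the probabilistic and deterministic settings is a central theme of universal prediction [3, 4, 5]. For memoryless models under log loss the two agree to first order [6]. The closest general study is by Abernethy et al. [7], who express $R_n$ as a maximum over stochastic processes and compare it with the regret for a *known* memoryless source. The gap they find for the quadratic loss closes once the source is unknown, as it is in (1). Rakhlin and Sridharan [8] obtain matching rates for convex losses under assumptions on their curvature. Threshold classes give a ratio that grows with the alphabet [9, 10], but not with $n$. We know of no earlier comparison of $R_n$ and $B_n$ that is sharp over all bounded losses, and no earlier example on a fixed alphabet whose ratio is unbounded.

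## 2. UPPER BOUND ON THE REGRET

Let $K\ge2$ be such that some $\mathcal F_0\subseteq\mathcal F$ with $|\mathcal F_0|\le e^K$ comes within $1$ of the best total loss in $\mathcal F$ on every $z^n$. Keeping one best decision for each type shows that $K=m\ln(n+1)$ is always allowed when $m,n\ge2$. For piecewise linear regressors of order $p$ with $J$ known regions, bounded weights and observations, and a Lipschitz loss, a grid gives $K=O(pJ\ln n)$ for any $m$.

**Theorem 1:** *For every $\mathcal A$ and $\mathcal F$ as above,*

$$R_n\le 53K\Big(1+\max\{0,B_1,\dots,B_{\lceil n/K\rceil}\}\Big).\tag{2}$$

Hence, up to constants, one individual sequence is no harder than $K$ memoryless sequences of length at most $\lceil n/K\rceil$. If $B_t=O(t^\alpha)$ with $0\le\alpha\le1$, then $R_n=O(n^\alpha K^{1-\alpha})$. When every decision competes, as in [3], a single horizon suffices.

**Theorem 2:** *If $\mathcal F=\mathcal A$, then, with an absolute constant $C$,*

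$$R_n\le CK\Big(1+\frac{B_n}{\ln K}\Big).\tag{3}$$

### 2.1. Two Lemmas

Write $a(P)=\sum_zP(z)a(z)$ and $\phi(P)=\min_{a\in\mathcal A}a(P)$. The first lemma is Vovk's aggregating argument [11], with slack as in [12]. The new step in both theorems is to deduce its hypothesis from the memoryless regret alone.

**Lemma 1:** *Let $b\ge1$ and $d\ge0$. Suppose that for all $P$ and all $f,f'\in\mathcal F$,*

$$\phi(P)\le\frac{f(P)+f'(P)}2-\frac{\mathrm E_P[(f-f')^2]}{2b}+d.\tag{4}$$

*Then $R_n\le bK+nd+1$.*

*Proof.* At time $t$, put weights $\pi(f)\propto\exp(-\sum_{k<t}f(z[k])/b)$ on $\mathcal F_0$, and let $M_t(z)=-b\ln \mathrm E_\pi e^{-f(z)/b}$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$M_t(z)\ge \mathrm E_\pi f(z)-\mathrm{Var}_\pi f(z)/b.$$

Averaging (4) over independent $f,f'\sim\pi$ gives $\phi(P)\le\mathrm E_PM_t+d$ for every $P$. By the minimax theorem, some $a_t\in\mathcal A$ satisfies $a_t(z)\le M_t(z)+d$ for every $z$. The sum $\sum_tM_t(z[t])$ telescopes to at most $bK$ plus the best total loss in $\mathcal F_0$. ∎

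**Lemma 2:** *Let $S$ be a sum of $t$ i.i.d. variables in $[-1,1]$ with second moment $v$. If $tv\ge1$, then $\mathrm E|S|\ge\sqrt{tv/6}$.*

*Proof.* Let $\mu$ be the mean of one term, $u=tv$ and $u'=t(t-1)\mu^2$. Then $\mathrm ES^2=u+u'$, and expanding the fourth power gives

$$\mathrm ES^4\le u+4u\sqrt{u'}+3u^2+6uu'+u'^2\le6(u+u')^2.$$

Hölder's inequality gives $(\mathrm E|S|)^2\ge(\mathrm ES^2)^3/\mathrm ES^4\ge u/6$. ∎

### 2.2. Proof of Theorem 1

Let $T=\lceil n/K\rceil$, and let $b_0$ be the expression in parentheses in (2). Fix $P,f,f'$. Put $X=f-f'$, $v=\mathrm E_PX^2$ and $\bar f=(f(P)+f'(P))/2$. If $v=0$, then (4) is immediate. Otherwise let $t=\lceil100b_0^2/v\rceil\le101b_0^2/v$.

Suppose that $t\le T$. Under $P$, every algorithm has expected loss at least $t\phi(P)$ over $t$ steps. The better of $f$ and $f'$ has expected total loss $t\bar f-\frac12\mathrm E|\sum_{k\le t}X(z[k])|$. By Lemma 2,

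$$b_0\ge B_t\ge t(\phi(P)-\bar f)+2b_0,$$

so $\phi(P)\le\bar f-v/(101b_0)$.

If $t>T$, then $v/(101b_0)<b_0/T$, while $\phi(P)\le\bar f$ always holds. In both cases (4) holds with $b=51b_0$ and $d=b_0/T$, and Lemma 1 gives (2). ∎

### 2.3. Proof of Theorem 2

Since $R_n\le n$, we may assume $T:=n/K\ge1$. Put $b_0=1+B_n/\ln K$ and $\delta=1/(768b_0)$. Fix $P,f,f'$, define $X$ and $\bar f$ as before, and let $\mu$ and $\sigma^2$ be the mean and variance of $X$ under $P$.

For $|u|\le1/4$, define the source $P_u=P\cdot(1+u(X-\mu))$ and the concave function $F(u)=\phi(P_u)$. Using $f$ at $-\delta$ and $f'$ at $\delta$ gives

$$\Delta:=2F(0)-F(\delta)-F(-\delta)\ge2\phi(P)-2\bar f+\delta\sigma^2.\tag{5}$$

Suppose first that $\sigma^2\delta^2\ge1/T$. We apply Le Cam's two-point argument at every time. For an algorithm attaining $B_n$, let $e_t(u)=\mathrm E_{P_u}[a_{t+1}(P_u)]-F(u)$. Since $\mathcal F=\mathcal A$, we have $\sum_{t<n}e_t(u)\le B_n$, and every term is nonnegative.

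Let $t\ge t_0:=\lceil1/(16\sigma^2\delta^2)\rceil$ and $h=1/(4\sigma\sqrt t)\le\delta$. For $|u|\le2\delta$, the $\chi^2$ divergence between $P_{u+h}$ and $P_{u-h}$ is at most $8h^2\sigma^2$. By Pinsker's inequality, their $t$-fold products are within $1/2$ in total variation. Every decision satisfies $a(P_{u-h})+a(P_{u+h})\ge2F(u)$, and therefore

$$e_t(u-h)+e_t(u+h)\ge\tfrac12[2F(u)-F(u-h)-F(u+h)].$$

With the nonnegative measure $\nu=-F''$, the bracket equals $\int(h-|u-w|)_+\,d\nu(w)$. Its integral over $|u|\le2\delta$ is at least $h^2\nu([-\delta,\delta])\ge h^2\Delta/\delta$. Summing over $t$ and using $t_0\le T$, we obtain

$$12\delta B_n\ge\frac{\Delta}{32\sigma^2\delta}\sum_{t=t_0}^{n-1}\frac1t\ge\frac{\Delta\ln K}{32\sigma^2\delta}.$$

Hence $\Delta\le\delta\sigma^2/2$, and (5) gives $\phi(P)\le\bar f-\delta\sigma^2/4$.

If instead $\sigma^2\delta^2<1/T$, we use $\phi(P)\le\bar f$. In either case,

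$$\phi(P)\le\bar f-\frac{\delta\sigma^2}4+\frac1{4\delta T}.$$

Also $\phi(P)\le\bar f-|\mu|/2\le\bar f-\delta\mu^2/4$. The average of these two inequalities is (4) with $b=4/\delta$ and $d=1/(8\delta T)$. Lemma 1 gives (3). ∎

## 3. LOWER BOUND ON THE REGRET

The factor $K$ might appear to be an artifact of counting types. The next theorem shows that both the alphabet size and the logarithm are needed.

**Theorem 3:** *Let $0<\alpha<1/2$ and $m\ge4$. There is a problem on $m$ letters with $\mathcal F=\mathcal A$, not depending on $n$, such that $B_n\le Cn^\alpha/\alpha$ for all $n$, and*

$$B_n\ge cn^\alpha,\qquad R_n\ge c\,n^\alpha(m\ln n)^{1-\alpha}\tag{6}$$

*for all $n\ge m^{20/(1-2\alpha)}4^{10/\alpha}$. The constants $c,C>0$ depend only on $\alpha$, and are absolute for $\alpha\le1/4$.*

Together with Theorem 1, this gives $B_n=\Theta(n^\alpha)$ and $R_n=\Theta(n^\alpha(m\ln n)^{1-\alpha})$. No prior on memoryless sources yields the correct order for this problem. Letting $\alpha$ depend on $n$ shows that Theorem 2 is also attained.

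**Corollary:** *Let $m\ge4$, $n\ge m^{200}$ and $K=m\ln(n+1)$. Some problem with $\mathcal F=\mathcal A$ satisfies $R_n\ge cK(1+B_n/\ln K)$ and $B_n\ge cn^{1/\ln K}$, with $c>0$ absolute. Consequently, for each $m\ge4$ and all sufficiently large $n$,*

$$\sup\Big\{\frac{R_n}{B_n}:\ \mathcal F=\mathcal A,\ B_n\ge\ln n\Big\}$$

*lies between two absolute constant multiples of $m\ln n/\ln\ln n$.*

In the rest of this section, $c$ and $C$ denote constants with the dependence stated in Theorem 3.

### 3.1. Construction of the Loss

The adversary will perform a binary search in a Cantor set, in the manner of a Littlestone tree [9]. Each step of the search requires different letter frequencies. A memoryless source has only one set of frequencies, and the loss is designed so that it gains only about as much as a single step.

Put

$$\gamma=1-2\alpha,\qquad\beta=\frac{1+\gamma}{2\gamma},\qquad J=\lfloor m/4\rfloor,\qquad\epsilon=m^{-2/\gamma}4^{-1/\alpha}.$$

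Then $\beta\gamma=1-\alpha$, $\epsilon\le m^{-2}/16$, $\epsilon^{\gamma/2}\le1/m$ and $\epsilon^{\alpha/2}\le1/2$.

Starting from $[-1,1]$, repeatedly keep the two end subintervals of relative length $2^{-1/\gamma}$. Stage $k$ consists of $2^k$ intervals of length $2\cdot2^{-k/\gamma}$. Let $w$ be the random variable that falls in each of them with probability $2^{-k}$. An interval of length at most $2\cdot2^{-k/\gamma}$ has probability at most $2\cdot2^{-k}$. It follows that

$$\Pr(w\in I)\le4(|I|/2)^\gamma\quad\text{for every interval }I.\tag{7}$$

Let $\psi(x)=\mathrm E|x-w|$, so that $\psi'(x)=2\Pr(w\le x)-1$. Let $\zeta$ be uniform on $[-1,1]$ and independent of $w$.

Form $J$ groups of four letters, $\{+_j,-_j,*_j,0_j\}$. Any remaining letters will not affect the regret. For a vector of counts $N\in\mathbb R_+^m$, let $Z_j$ be the total count of group $j$ and $Z_{>j}=\sum_{i>j}Z_i$. Define

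$$U_j=N(+_j)-N(-_j),\qquad V_j=N(+_j)+N(-_j),$$

$$D_j=\epsilon^2N(*_j)+\epsilon Z_{>j},\qquad H_j=\epsilon^2V_j^\beta Z_j^{1-\beta},$$

$$\Pi_j=\max_{0\le u\le1}\{(2u-u^2)H_j-2uD_j\}=(H_j-D_j)_+^2/H_j,$$

with $H_j=\Pi_j=0$ when $V_j=0$. Finally, let

$$\Psi=\sum_{j=1}^J\Psi_j,\qquad\Psi_j=G(U_j,D_j,\Pi_j),\qquad G(U,D,\Pi)=\mathrm E|U-wD-\zeta\Pi|.\tag{8}$$

The function $H_j$ is convex, being the perspective of a convex power, so $\Pi_j$ is convex. The function $G$ is convex and even in $\Pi$, so it is nondecreasing in $\Pi\ge0$. Hence $\Psi$ is convex. It is also homogeneous of degree one, continuous, and differentiable on the open orthant. Its partial derivatives are at most $1+3(\epsilon^2+J\epsilon)+\beta\epsilon^2\le2+\beta$ in magnitude.

Let $\mathcal G$ be the set of $g\in[-2-\beta,2+\beta]^m$ such that $g\cdot N\le\Psi(N)$ for all $N\ge0$. This set is compact and convex, and contains the gradients of $\Psi$. Thus $\max_{g\in\mathcal G}g\cdot N=\Psi(N)$. We take

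$$\mathcal F=\mathcal A=\{\tfrac12\mathbf 1-\kappa g:g\in\mathcal G\},\qquad\kappa=\frac{\epsilon^{2\gamma}}{4+2\beta}.$$

All losses lie in $[0,1]$. If $N_t$ denotes the counts of $z^t$, the regret of the decisions $g_1,\dots,g_n$ is

$$\kappa\Big[\Psi(N_n)-\sum_{t=1}^ng_t(z[t])\Big].\tag{9}$$

### 3.2. Regret on Individual Sequences

Let $n\ge\epsilon^{-10}$, which is the condition in Theorem 3. Put

$$L=\lfloor\tfrac\gamma8\ln n\rfloor,\qquad T=\Big\lfloor\frac n{JL}\Big\rfloor,\qquad v_k=16^k(14\epsilon^2\sqrt T)^{-2\gamma}\quad(0\le k<L).$$

We have $Tv_k\ge m^8/196\ge2$. We also have $v_k\le1/2$. Indeed, with $Y=n^\gamma\ge m^{20}$,

$$16^L\le Y^{0.35},\qquad\epsilon^{-4\gamma}\le Y^{0.4},\qquad T^{-\gamma}\le2JL/Y\le Y^{-0.75}/16.$$

The sequence consists of phases $j=1,\dots,J$, each made of blocks $k=0,\dots,L-1$ of length $T$. Any remaining positions are filled with $0_1$. Phase $j$ maintains an interval, initially $[-1,1]$, which belongs to stage $2k$ at the start of block $k$. The midpoint of the interval left at the end of phase $j$ is denoted by $w_j^*$.

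In block $k$ of phase $j$, let $x$ be the midpoint of the current interval, and let $\theta=(1+\epsilon)^{1-j}\in[1/2,1]$. The letters are drawn independently from the law $P$ specified as follows.

- Groups $i>j$ have no mass.
- Group $j$ has $Z_j=\theta$, $V_j=\theta v_k$, $P(*_j)=\theta v_k^\beta$ and $U_j=xD_j$.
- Groups $i<j$ have $Z_i=V_i=\epsilon Z_{>i}=D_i$ and $U_i=w_i^*D_i$.

These masses are nonnegative and sum to one. In every group $H_i(P)\le D_i(P)$, so $\Pi_i(P)=0$. Consequently $\Psi_j(P)=\psi(x)D_j(P)$, and $\Psi_i(P)=\psi(w_i^*)D_i(P)$ for $i<j$.

Let $\bar U$ and $\bar D$ be the values of $U_j$ and $D_j$ on the counts of this block, and put $\xi=\bar U-x\bar D$. The current interval has four subintervals at stage $2k+2$. The search moves to the rightmost one if $\xi\ge0$, and to the leftmost one otherwise. Whatever happens later,

$$(\psi'(w_j^*)-\psi'(x))\,\xi\ge\tfrac12 4^{-k}|\xi|,\qquad|\psi'(w_j^*)-\psi'(x)|\le4^{-k},\qquad|w_j^*-x|\le4^{-k/\gamma}.\tag{10}$$

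We now bound (9). Given the past, the expected gain $g_t(z[t])$ of any algorithm is at most $\Psi(P)$. For the batch term, $G(U,D,\Pi)\ge\mathrm E|U-wD|$ implies

$$\Psi(N_n)\ge\sum_{i=1}^J\big[\psi'(w_i^*)(U_i-w_i^*D_i)+\psi(w_i^*)D_i\big](N_n).\tag{11}$$

The right side is linear in the counts, so we may compare it with $T\Psi(P)$ block by block. The filler letters contribute zero.

In a block of phase $j$, the groups $i>j$ contribute zero. The groups $i<j$ contribute zero in expectation, because $w_i^*$ is already determined. For group $j$, conditionally on the past, $\mathrm E\xi=0$ and $\mathrm E\bar D=TD_j(P)$. Its expected contribution is therefore

$$\mathrm E\Big[(\psi'(w_j^*)-\psi'(x))\xi-\bar D\big(\psi(x)-\psi(w_j^*)-\psi'(w_j^*)(x-w_j^*)\big)\Big].$$

By convexity of $\psi$ and (10), this is at least

$$4^{-k}\Big[\tfrac12\mathrm E|\xi|-4^{-k/\gamma}\epsilon^2Tv_k^\beta\Big].$$

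The variable $\xi$ is a sum of $T$ i.i.d. terms in $[-1,1]$ with second moment at least $v_k/2$. Lemma 2 gives $\frac12\mathrm E|\xi|\ge\sqrt{Tv_k}/7$. Since $\beta-\frac12=\frac1{2\gamma}$, the choice of $v_k$ makes the subtracted term equal to $\sqrt{Tv_k}/14$. Thus every block contributes at least

$$4^{-k}\sqrt{Tv_k}/14\ge\epsilon^{-2\gamma}T^\alpha/196.\tag{12}$$

Multiplying by $\kappa JL$, and using $J\ge m/7$ and $L\ge\frac\gamma{16}\ln n$, proves the bound on $R_n$ in (6).

The first block alone is memoryless. Applying the same computation to one block of length $T=n$, with $j=1$ and $k=0$, proves the bound on $B_n$ in (6).

### 3.3. Regret on Memoryless Sources

The algorithm uses $g_{t+1}=\nabla\Psi(Q_t)$, where $Q_t=(N_t+\mathbf 1)/(t+1)$. Its expected regret is continuous in $P$, so we may assume that $P$ has full support. Write

$$d_F(x,y)=F(x)-F(y)-\nabla F(y)\cdot(x-y).$$

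By (9) and homogeneity, the expected regret is

$$\kappa\Big[\sum_{t=0}^{n-1}\mathrm E\,d_\Psi(P,Q_t)+n\,\mathrm E\,d_\Psi(N_n/n,P)\Big].\tag{13}$$

Let $(x,y,\tau)$ stand for either $(P,Q_t,t+1)$ or $(N_n/n,P,n)$. It suffices to prove

$$\mathrm E\,d_\Psi(x,y)\le C\epsilon^{-2\gamma}\tau^{\alpha-1},\tag{14}$$

since (13) is then at most $Cn^\alpha/\alpha$.

Fix a group and drop its index. As $0\le\partial G/\partial\Pi\le1$, the chain rule gives $d_{\Psi_j}\le d_G+d_\Pi$. Here $d_G$ is evaluated at the images of $x$ and $y$ under $(U,D,\Pi)$.

*The term $d_\Pi$.* Put $r=V/Z$ and $\varrho=D/H$. Where $\varrho<1$,

$$\partial_z\Pi=(1-\varrho^2)\partial_zH-2(1-\varrho)\partial_zD,$$

and elsewhere $\partial_z\Pi=0$. The derivative $\partial_zD$ is a constant in $[0,\epsilon]$. The derivative $\partial_zH$ is $\epsilon^2$ times a combination of $r^{\beta-1}$ and $r^\beta$, with coefficients at most $\beta$ in magnitude. Since $V,Z,D$ are linear forms with nonnegative coefficients,

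$$|N(z)\,\partial_z\ln r|\le1,\qquad|N(z)\,\partial_z\ln\varrho|\le2\beta.$$

Hence $N(z)\,\partial_z^2\Pi\le C\epsilon$ away from $\varrho=1$, across which $\nabla\Pi$ is continuous. The Hessian is positive semidefinite, so it is at most $C\epsilon m\,\mathrm{diag}(1/N(z))$. Taylor's formula, together with $y+u(x-y)\ge(1-u)y$, gives

$$d_\Pi(x,y)\le C\epsilon m\sum_z\frac{(x(z)-y(z))^2}{y(z)}.$$

In both cases the sum has expectation at most $(m-1)/\tau$. For $y=Q_t$ this follows from the binomial inequality $\mathrm E[1/Q_t(z)]\le1/P(z)$. Since $\epsilon m^2\le1$, we obtain $\mathrm E\,d_\Pi\le C/\tau$.

*The term $d_G$.* Let $\Delta$ denote the change of a quantity between $x$ and $y$, and put $s=|\Delta U|+|\Delta D|+|\Delta\Pi|$. All other quantities below are evaluated at $P$, which is one of $x$ and $y$.

For fixed $w$ and $\zeta$, the absolute value in (8) contributes to $d_G$ only if its argument changes sign between $x$ and $y$. In that case it contributes at most $2s$, and the argument has magnitude at most $s$ at both points. Therefore

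$$d_G\le2s\Pr(|U-wD-\zeta\Pi|\le s).$$

This probability is at most $4(s/D)^\gamma$ by (7), and at most $s/\Pi$ because $\zeta$ is uniform. With $W=\max(D,H)$, the definition of $\Pi$ gives $\max(D,\Pi)\ge W/4$. Hence

$$d_G\le32\,s\min\{1,(s/W)^\gamma\}.\tag{15}$$

We have $|\Delta\Pi|\le|\Delta H|+2|\Delta D|$. Comparing through the point at which $V/Z$ is reset to $r$ gives

$$|\Delta H|\le\epsilon^2\big(\beta|\Delta V|+(\beta+1)r|\Delta Z|\big).$$

So $s\le C(|\Delta U|+|\Delta V|+r|\Delta Z|+|\Delta D|)$. Each of these four linear terms has bias at most $C/\tau$. Their variances are at most $V/\tau$, $V/\tau$, $V/\tau$ and $D/\tau$, respectively. Thus $s\le s_0+C/\tau$, where $\mathrm Es_0^2\le C(V+D)/\tau$.

Use $s\le2\max(s_0,C/\tau)$ in (15), and recall that $(1+\gamma)/2=1-\alpha$. Restoring the index, we get

$$\mathrm E\,d_{\Psi_j}\le C\tau^{\alpha-1}(V_j+D_j)^{1-\alpha}W_j^{-\gamma}+\frac C\tau\le C\tau^{\alpha-1}(A_j+1),\tag{16}$$

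where $A_j=V_j^{1-\alpha}W_j^{-\gamma}$.

*The sum over groups.* The inequalities $W_j\ge H_j$ and $W_j\ge\epsilon Z_{>j}$ give

$$A_j\le\epsilon^{-2\gamma}Z_j^\alpha\min\{1,(\epsilon Z_j/Z_{>j})^\gamma\}.$$

The groups with $Z_{>j}\ge\sqrt\epsilon Z_j$ together contribute at most $\epsilon^{-2\gamma}J\epsilon^{\gamma/2}\le\epsilon^{-2\gamma}$. Among the other groups, taken in increasing order, the $i$-th has mass at most $\epsilon^{(i-1)/2}$. These together contribute at most $2\epsilon^{-2\gamma}$, since $\epsilon^{\alpha/2}\le1/2$.

Finally $J\le\epsilon^{-2\gamma}$, so summing (16) proves (14). All constants used are absolute when $\gamma\ge1/2$. This completes the proof of Theorem 3. ∎

### 3.4. Proof of the Corollary

Take $\alpha=1/\ln K\le1/4$. The condition on $n$ in Theorem 3 holds, because $m^{40}K^{14}\le n$ for $n\ge m^{200}$. Since $K^\alpha=e$, we obtain

$$cn^\alpha\le B_n\le Cn^\alpha\ln K,\qquad R_n\ge cKn^\alpha.$$

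This proves the first assertion. For fixed $m$ and large $n$, we have $cn^{1/\ln K}\ge\ln n\ge\ln K$ and $\ln K\sim\ln\ln n$. The second assertion follows from the first and Theorem 2. ∎

## 4. LOWER BOUND ON THE REGRET FOR SQUARED ERROR REGRESSION

In [1], each region has its own weights, so the order in which regions are visited is immaterial. We now let $J$ regions share $J$ weights.

At time $t$ the regressor is told the region $s[t]$ and estimates $J$ outcomes $x_1[t],\dots,x_J[t]$. In region $j$, channel $i$ has a known observation $y_{ji}$ and a known bound $|x_i[t]|\le A_{ji}\le1$. The batch regressor uses $\hat x_i[t]=w_iy_{s[t]i}$ with $w\in[-1,1]^J$. The loss is the squared error summed over channels, and $R_n$ and $B_n$ are defined by (1) with $z[t]=(s[t],x[t])$.

**Theorem 4:** *For every $J\ge2$ and $\eta>0$, the numbers $y_{ji}$ and $A_{ji}$ can be chosen so that*

$$\limsup_{n\to\infty}\frac{B_n}{\ln n}\le1+\eta,\qquad\liminf_{n\to\infty}\frac{R_n}{\ln n}\ge\frac J2-\eta.$$

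*Proof.* Index regions and channels modulo $J$. Fix an integer $\rho\ge2$ and $0<\epsilon<1$. Let $A_{jj}=y_{jj}=1$. For $i\ne j$, let $A_{ji}=\epsilon$ and

$$y_{ji}^2=\rho^{((i-j)\bmod J)-J/2}.$$

Then $y_{ji}y_{ij}=1$ for all $i,j$. Write $y_i[t]=y_{s[t]i}$ and $G_i[t]=\sum_{k\le t}y_i[k]^2$.

*Memoryless sources.* On each channel, the Vovk–Azoury–Warmuth regressor [2, 13] has regret at most

$$w_i^2+\sum_t\frac{x_i[t]^2y_i[t]^2}{1+G_i[t]}$$

against every $w_i$. The terms with $i\ne s[t]$ total at most $J\epsilon^2\ln(1+n\rho^J)$.

For the remaining term at time $t$, condition on the region counts $n_1,\dots,n_J$ up to that time. By exchangeability, its expectation is at most $\frac1t\sum_ip_i$, where $p_i=n_i/\sum_jn_jy_{ji}^2$. Summing over visited regions and pairing $(i,j)$ with $(j,i)$,

$$\sum_ip_i=\sum_{i,j}p_i^2y_{ji}^2\frac{n_j}{n_i}\ge\Big(\sum_ip_i\Big)^2.$$

Hence $\sum_ip_i\le1$, a known property of reciprocal matrices [14]. It follows that $B_n\le(1+J\epsilon^2)\ln n+O(1)$.

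*Individual sequences.* In block $k=0,1,\dots$, visit region $k\bmod J$ for $\rho^k$ steps. The outcomes follow the current estimate, as in [15]. Let

$$\hat w_i[t]=\frac{\sum_{k\le t}x_i[k]y_i[k]}{\lambda+G_i[t]},$$

and draw $x_i[t]\in\{\pm A_{s[t]i}\}$ with conditional mean $\hat w_i[t-1]y_i[t]$. Put $\theta=\epsilon\rho^{-J}$. Let $\tau$ be the first time at which some $|\hat w_i|$ exceeds $\theta/2$, or $\tau=n$ if there is none. After $\tau$, keep $\hat w$ frozen.

For large $\lambda$, every increment of $\hat w_i$ is at most $\theta/2$. Thus $|\hat w_i|\le\theta$ throughout, and all the means are at most $\epsilon$ in magnitude, as required. Each $\hat w_i$ is a martingale with total variance at most $1/\lambda$. Kolmogorov's inequality gives $\Pr(\tau<n)\le4J/(\lambda\theta^2)$.

Let $e_i[t]$ be the outcome minus its conditional mean. Every sequential regressor has expected loss at least $\mathrm E\sum_{i,t}e_i[t]^2$. By the recursive least squares identity, the loss of the fixed vector $\hat w[\tau]$ is at most

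$$\sum_{i,t}e_i[t]^2-\sum_{i}\sum_{t\le\tau}\frac{e_i[t]^2y_i[t]^2}{\lambda+G_i[t]}.$$

Keeping only the channel $i=s[t]$, we obtain

$$R_n\ge(1-\epsilon^2)\Big(1-\frac{4J}{\lambda\theta^2}\Big)\sum_{t=1}^n\frac1{\lambda+G_{s[t]}[t]}.\tag{17}$$

At the start of block $k$, with $i=k\bmod J$,

$$G_i\le\sum_{l\ge1}\rho^{k-l}y_{i-l,i}^2\le2J\rho^{k-J/2}.$$

For large $k$, that block therefore adds at least $\ln(\rho^{J/2}/(3J))$ to the sum in (17). There are $\ln n/\ln\rho-O(1)$ complete blocks. Taking $\rho$ large, then $\epsilon$ small, and then $\lambda$ large proves the theorem. ∎

## 5. CONCLUSIONS

For bounded losses on a finite alphabet, mixtures of memoryless sources always determine the exponent of the min-max regret. At rate $n^\alpha$ with $0<\alpha<1/2$, they can be off by a factor of order $(m\ln n)^{1-\alpha}$ once $m\ge4$, and by no more. Under the squared loss with shared weights, they can miss the coefficient of $\ln n$ by a factor proportional to the number of regions. Alphabets of two or three letters, unbounded losses, and observation vectors constrained to be sliding windows are not covered by the sharp results given here.
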